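# On Fisher Consistency of the Multicategory Truncated Hinge Loss: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust multicategory Support Vector Machine of Wu and Liu [WL07a] uses a truncated version of the hinge loss of [LLW04] under a sum-to-zero constraint. Their main theorem states that this loss is Fisher consistent for every truncation location $s\ge 0$. In this paper, we derive the theorem from a single chain of two inequalities. For any number of classes and any $s>-1$, we show that the conditional risk attains its minimum under the constraint, and that every minimizer places its largest score only on most probable classes. When the most probable class is unique, the two argmaxes therefore coincide. The same chain also bounds the excess misclassification rate.

*Key words and phrases.* Bayes rule, classification, Fisher consistency, hinge loss, truncation.

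## 1. Introduction

Large margin classifiers are trained by minimizing a surrogate for the misclassification rate. A basic requirement on the surrogate is Fisher consistency, which asks that its population minimizers reproduce the Bayes rule. With more than two classes, several natural extensions of the Support Vector Machine (SVM) fail this requirement [Zha04, TB07, Liu07]. The multicategory SVM (MSVM) of [LLW04] meets it, but its loss is unbounded and gives outliers a large influence. Following their work in [WL07b], Wu and Liu [WL07a] truncated this loss and proved that the resulting robust MSVM (RMSVM) is still Fisher consistent.

Truncation destroys convexity, and the proof in [WL07a] handles this by ruling out competing vectors in three stages. It first argues that the most probable class has a largest score, and next excludes the zero vector. It then excludes a second positive score by a transfer between two coordinates, whose effect is computed in four cases according to the truncation location $s$. Later, [AMMZ22] obtained linear excess risk bounds for the untruncated loss and for the $\rho$-margin loss, which correspond to the endpoints $s=\infty$ and $s=0$. Their method also modifies two coordinates; see [Zho25, Section 2.3.3]. We know of no earlier argument that covers all $s\geq 0$ more briefly than [WL07a].

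In this paper, we show that none of these stages is needed. The conditional risk is a weighted sum of $k$ nonnegative terms. One explicit vector makes the unweighted sum as small as possible, and it also puts that entire sum on the smallest weight. It is therefore a minimizer, and the condition for equality gives Fisher consistency. The proof uses no outside result.

The ingredients have precedents. The explicit vector is the MSVM minimizer of [LLW04], and it is used in [WL07a] to exclude the zero vector. Putting all the mass on the smallest weight is also how the untruncated problem is solved once it has been reduced to a linear one [LLW04, Liu07]. A direct lower bound on the untruncated conditional risk is used in [LRV$^+$26]. Our inequality (2.4) comes from the familiar subadditivity of $t\mapsto\min(t,c)$ on $[0,\infty)$. It can be viewed as a one-sided form of the symmetry condition in [GKS17, CLS19], under which the loss summed over all labels is constant. What we add is the observation that this inequality settles the truncated problem for all $s$ at once, with no preliminary reduction.

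Section 2 reviews the two losses and contains the whole proof. In Section 3, we draw two further consequences from it. Section 4 gives examples on ties and on nonuniqueness, and Section 5 offers some closing remarks.

## 2. The Multicategory Hinge Loss and Its Truncation

**2.1. Multicategory Hinge Loss.** Let $(\boldsymbol X,Y)$ be a random pair with $Y\in\{1,\dots,k\}$ and $k\ge2$, and write $p_j(\boldsymbol x)=P(Y=j\mid \boldsymbol X=\boldsymbol x)$. A decision vector $\boldsymbol f=(f_1,\dots,f_k)$ assigns $\boldsymbol x$ to a class in $\operatorname{argmax}_j f_j(\boldsymbol x)$, while the Bayes rule assigns it to a class in $\operatorname{argmax}_j p_j(\boldsymbol x)$. Here argmax denotes the set of maximizing indices.

Fisher consistency concerns one input at a time, so we fix $\boldsymbol x$ and drop it from the notation. Call $\boldsymbol f\in\mathbb R^k$ *feasible* if $\sum_{j=1}^k f_j=0$. The MSVM loss of a feasible vector at the label $y$ is

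$$\sum_{j\ne y}[1+f_j]_+, \tag{2.1}$$

where $[u]_+=\max(u,0)$.

**2.2. Fisher Consistency of the Truncated Loss.** For a truncation location $s>-1$, the RMSVM replaces each term of (2.1) by $T_s(f_j)$, where

$$T_s(u)=[1+u]_+-[u-s]_+=\min\{[1+u]_+,\,1+s\}. \tag{2.2}$$

Note that $T_s(u)=0$ for $u\le-1$ and $T_s(u)>0$ for $u>-1$. The term $T_s(f_j)$ is incurred exactly when $Y\ne j$, so the conditional risk is

$$R(\boldsymbol f)=E\Big[\sum_{j=1}^k I(Y\ne j)T_s(f_j)\,\Big|\,\boldsymbol X=\boldsymbol x\Big]=\sum_{j=1}^k(1-p_j)T_s(f_j). \tag{2.3}$$

The next result contains Theorem 2.1 of [WL07a], which is stated there for $s\ge0$.

**Theorem 2.1.** *Let $s>-1$. Then $R$ attains its minimum over the feasible vectors, and every minimizer $\boldsymbol f^*$ satisfies*

$$\operatorname{argmax}_j f_j^*\subseteq\operatorname{argmax}_j p_j .$$

*In particular, $\operatorname{argmax}_j f^*_j=\operatorname{argmax}_j p_j$ when the most probable class is unique.*

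*Proof.* Every feasible $\boldsymbol f$ satisfies

$$\sum_{j=1}^k T_s(f_j)\ \ge\ \min(k,1+s)=T_s(k-1). \tag{2.4}$$

Indeed, either one of these nonnegative terms equals $1+s$, or $T_s(f_j)=[1+f_j]_+\ge 1+f_j$ for all $j$ and the sum is at least $k$.

Choose $l\in\operatorname{argmax}_j p_j$, and let $\boldsymbol g$ be the feasible vector with $g_l=k-1$ and $g_j=-1$ for $j\ne l$. For every feasible $\boldsymbol f$,

$$R(\boldsymbol f)\ \ge\ (1-p_l)\sum_{j=1}^k T_s(f_j)\ \ge\ (1-p_l)\,T_s(k-1)\ =\ R(\boldsymbol g). \tag{2.5}$$

Thus $\boldsymbol g$ is a minimizer, and any minimizer $\boldsymbol f^*$ gives equality in (2.5). The first inequality holds term by term, so $(p_l-p_j)T_s(f_j^*)=0$ for all $j$. A largest coordinate $f_j^*$ is nonnegative by feasibility, so it has $T_s(f_j^*)>0$ and hence $p_j=p_l$. $\square$

The proof in [WL07a] assumes from the start that the most probable class is unique. Without that assumption, equality of the two sets is false, since the minimizer $\boldsymbol g$ has only one largest coordinate. The inclusion in Theorem 2.1 is the form of the statement that survives ties. Moreover, since $l$ was any most probable class, the classes selected by at least one minimizer are exactly those in $\operatorname{argmax}_j p_j$.

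## 3. Minimizers and Excess Risk

The proof of the theorem is complete, and this section only records what else follows from (2.5). Keep $l$ and $\boldsymbol g$ as above, and denote $m=\min(k,1+s)$. Adding the gaps in the two inequalities gives

$$R(\boldsymbol f)-R(\boldsymbol g)=\sum_{j=1}^k(p_l-p_j)T_s(f_j)+(1-p_l)\Big(\sum_{j=1}^kT_s(f_j)-m\Big). \tag{3.1}$$

For feasible $\boldsymbol f$, every term on the right is nonnegative. We first use this to list the minimizers.

**Corollary 3.1.** *Let $s>-1$, and suppose that $l$ is the unique most probable class. If $s\le k-1$ or $p_l=1$, the minimizers of $R$ are exactly the feasible vectors with $f_j\le-1$ for all $j\ne l$. Otherwise, $\boldsymbol g$ is the only minimizer.*

*Proof.* The first sum in (3.1) vanishes if and only if $f_j\le-1$ for all $j\ne l$. A feasible vector of this kind has $f_l\ge k-1$, with equality only for $\boldsymbol f=\boldsymbol g$. For such a vector, the last term of (3.1) equals $(1-p_l)\{T_s(f_l)-T_s(k-1)\}$. This is always zero if $s\le k-1$ or $p_l=1$. Otherwise it is zero only when $f_l=k-1$. $\square$

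Next we let $\boldsymbol x$ vary. Denote the Bayes error by $e^*=E[1-\max_jp_j(\boldsymbol X)]$, and the expected loss by $\mathcal R(\boldsymbol f)=E[\sum_{j\ne Y}T_s(f_j(\boldsymbol X))]$. By (2.5), the minimum of $\mathcal R$ over measurable functions with feasible values is $me^*$. It is attained by taking $\boldsymbol g$ at each $\boldsymbol x$, with $l$ the smallest maximizing index.

**Corollary 3.2.** *Let $s>-1$, let $\boldsymbol f$ be measurable with $\sum_jf_j(\boldsymbol x)=0$ for all $\boldsymbol x$, and let $\hat y(\boldsymbol x)\in\operatorname{argmax}_jf_j(\boldsymbol x)$ be a measurable selection. Then*

$$P\big(Y\ne\hat y(\boldsymbol X)\big)-e^*\ \le\ \frac{\mathcal R(\boldsymbol f)-me^*}{\min(1,1+s)}. \tag{3.2}$$

*Proof.* At each $\boldsymbol x$ we have $f_{\hat y}\ge0$, so $T_s(f_{\hat y})\ge\min(1,1+s)$. Keeping only the term $j=\hat y$ of the first sum in (3.1) gives

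$$R(\boldsymbol f)-m(1-p_l)\ \ge\ \min(1,1+s)\,(p_l-p_{\hat y}).$$

Taking expectations over $\boldsymbol X$ yields (3.2). $\square$

For $s\ge0$, the denominator in (3.2) is $1$. The case $s=0$ is the bound of [AMMZ22] for the $\rho$-margin loss with $\rho=1$, applied to the class of all measurable functions.

## 4. Examples

We first show the effect of a tie. Take $k=3$, $s=1$ and $(p_1,p_2,p_3)=(0.4,0.4,0.2)$. By (2.5), the minimum risk is $1.2$, and both $(2,-1,-1)$ and $(-1,2,-1)$ attain it. Every minimizer has $f_3\le-1$ by (3.1). If it also had $f_1=f_2$, both scores would be at least $1/2$, and its risk would be at least $2\times0.6\times1.5=1.8$. Hence no minimizer has argmax equal to $\{1,2\}$, although each one selects a Bayes class.

Next take $(p_1,p_2,p_3)=(0.4,0.35,0.25)$, so that the most probable class is unique but has no majority. For $s=1$, Corollary 3.1 shows that the minimizers form the unbounded set of feasible vectors with $f_2,f_3\le-1$. For $s=3$, the only minimizer is $(2,-1,-1)$. The truncation location thus changes the set of minimizers, while the selected class stays the same.

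## 5. Discussion

In this paper, we have obtained Fisher consistency of the RMSVM loss from the chain (2.5). It replaces the ordering argument, the exclusion of the zero vector and the four-case transfer of [WL07a]. It also covers ties and proves that a minimizer exists, which the earlier proof takes for granted. The range $s>-1$ cannot be extended to its endpoint, because $T_{-1}$ is identically zero. At the other end, the arguments hold verbatim for $T_\infty(u)=[1+u]_+$, and so they also recover the Fisher consistency of the MSVM established in [LLW04].
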